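# A Short Proof of the Asymptotic Optimality of Bootstrap Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap model averaging combines least squares fits with weights that minimize a resampling estimate of prediction error. Its main justification is the asymptotic optimality theorem of Song, Zou and Wan (2024). In this paper, we give a short proof of that theorem. Once the noise is projected onto the span of the regressors, optimality follows from the triangle inequality and the variance formula for a sample mean. This argument drops three of the eight original conditions and needs only two error moments. It covers every resample size $m=O(n^2\xi_n)$, where $\xi_n$ is the minimal risk. Beyond this range the theorem as printed is false, as we show by example. For arbitrary $m$, we prove it under two further hypotheses that the original proof also uses.

*Keywords:* Pairs bootstrap, Weight choice, Asymptotic optimality, Oracle inequality.

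## 1. Introduction

Model averaging estimates a regression function by a weighted sum of candidate fits. A rule for choosing the weights is asymptotically optimal if its loss, divided by the smallest loss over all weights, tends to one. Building on Li (1987), Hansen (2007) obtained this property for the Mallows criterion with nested models and discrete weights. Wan et al. (2010) allowed non-nested models and continuous weights, and Hansen and Racine (2012) treated the jackknife criterion. For the Mallows criterion, Zhang (2021) found milder conditions, and Peng (2025, 2026) proved oracle inequalities under fourth moments and sub-Gaussian errors, respectively. Xu and Zhang (2024) examined the case in which the true model is a candidate.

Song et al. (2024) extended the bootstrap selection rule of Shao (1996) to bootstrap model averaging (BTMA). Their main result, Theorem 2, asserts that BTMA is asymptotically optimal under Conditions (C.1)–(C.8) below. Their proof, the only one known to us, expands the inverse of each resampled Gram matrix and estimates the resulting cross term. It then bounds the largest squared residual over all models and observations, and verifies several uniform limits by moment inequalities.

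We avoid these steps by taking square roots. Up to a constant, the bootstrap criterion is a squared distance, and the triangle inequality compares this distance with the root of the loss for all weights at once. Only two errors arise: the length of the projected noise, and the root mean square distance between a bootstrap fit and the original fit. Each is bounded by a second moment calculation.

The original statement needs a correction for very large resamples. When $m\asymp n^\gamma$, we prove it for every $\gamma\le2$ and disprove it for every $\gamma>2$. The original proof uses two hypotheses missing from the statement: Condition (C.9), and the requirement that the largest model dimension be negligible relative to the minimal risk. With these hypotheses, we prove the theorem for every $m$.

The ingredients are classical. Projecting the noise onto the span of the candidates is standard in aggregation theory; see Nemirovski (2000), Tsybakov (2003) and Rigollet (2012). Writing a bootstrap coefficient in terms of a mean of resampled scores goes back to Freedman (1981) and is used by Shao (1996) and Song et al. (2024). For arbitrary $m$, we borrow from Wan et al. (2010) the use of Whittle's inequality at the vertices of the simplex. Our first counterexample adapts the symmetric dictionary of Lecué and Mendelson (2009).

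Section 2 fixes the notation. Section 3 describes the criterion and relates it to the loss. Section 4 states the optimality theorem and the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model Framework and Estimation

We adopt the setting of Song et al. (2024). The data are a random sample $(y_i,x_i)$, $i=1,\dots,n$, with countably many regressors, and

$$y_i=\mu_i+e_i,\qquad \mu_i=\sum_{j\ge1}\theta_jx_{ij},\qquad E(e_i\mid x_i)=0,\qquad E(e_i^2\mid x_i)=\sigma^2>0 .$$

In vector form, $Y=\mu+e$. We argue conditionally on the regressors throughout. Convergence in probability then also holds unconditionally, by bounded convergence.

There are $M$ candidate models, which may change with $n$. Model $q$ has an $n\times k_q$ design matrix $X_{(q)}$ with rows $x_{i(q)}'$, where $k_q\ge1$. Denote its least squares coefficient by $\hat\Theta_q$, its hat matrix by $H_q$ and its fit by $\hat\mu_q=H_qY$. Put $k=\max_qk_q$. For $\omega$ in the simplex $\mathbf H_n=\{\omega\in[0,1]^M:\sum_q\omega_q=1\}$, let

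$$H(\omega)=\sum_q\omega_qH_q,\qquad \hat\mu(\omega)=H(\omega)Y,\qquad L_n(\omega)=\|\hat\mu(\omega)-\mu\|^2 .$$

The risk and its minimum are

$$R_n(\omega)=EL_n(\omega)=\|\mu-H(\omega)\mu\|^2+\sigma^2\|H(\omega)\|_F^2,\qquad \xi_n=\inf_{\omega\in\mathbf H_n}R_n(\omega),$$

where $\|\cdot\|_F$ is the Frobenius norm. At the $q$th vertex $\omega_q^0$ of the simplex, $R_n(\omega_q^0)=\|\mu-H_q\mu\|^2+\sigma^2k_q$.

## 3. Bootstrap Weighting

### 3.1. Bootstrap criterion

Draw $m$ pairs from the data with replacement, giving $Y^*$ and $X^*_{(q)}$. Set

$$Q_q=X_{(q)}'X_{(q)}/n,\qquad Q_q^*=X_{(q)}^{*\prime}X_{(q)}^*/m .$$

A resample is redrawn if some $Q_q^*$ is singular, and $E_*$ denotes expectation over the retained resample given the data. The bootstrap fits, evaluated at the original design, are

$$\tilde\mu_q=X_{(q)}(X_{(q)}^{*\prime}X_{(q)}^*)^{-1}X_{(q)}^{*\prime}Y^*,\qquad \tilde\mu(\omega)=\sum_q\omega_q\tilde\mu_q .$$

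The BTMA estimator is $\hat\mu(\hat\omega)$, where $\hat\omega$ is any minimizer over $\mathbf H_n$ of

$$\Gamma_{n,m}(\omega)=n^{-1}E_*\|Y-\tilde\mu(\omega)\|^2 .$$

### 3.2. Relationship with the loss

Let $V$ be the span of the columns of all the $X_{(q)}$, and let $P$ be the orthogonal projection onto $V$. The dimension $d$ of $V$ satisfies $k\le d\le Mk$. Define

$$\delta_n=\max_q\big(E_*\|\tilde\mu_q-\hat\mu_q\|^2\big)^{1/2}.$$

**Theorem 1.** *For every data set,*

$$L_n^{1/2}(\hat\omega)\le\inf_{\omega\in\mathbf H_n}L_n^{1/2}(\omega)+2\|Pe\|+2\delta_n .$$

*Proof.* See the Appendix.

Neither error term in Theorem 1 involves $\omega$. This is why no uniform limit theorem over the simplex is needed.

## 4. Theoretical Properties

We list the conditions of Song et al. (2024) with their original numbers. When imposed, they hold almost surely for all large $n$. Here $C_1,C_2,C_3$ are positive constants and $G\ge1$ is a fixed integer.

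**Condition (C.1).** The entries of all the $X_{(q)}$ are bounded in absolute value by a constant $c$.

**Condition (C.2).** $C_1<\lambda_{\min}(Q_q)\le\lambda_{\max}(Q_q)<C_2$ for all $q$.

**Condition (C.3).** $\lambda_{\min}(Q_q^*)\ge C_3$ for all $q$.

**Condition (C.4).** $\max_i\mu_i^2=O(1)$.

**Condition (C.5).** $\max_{q,i}(H_q)_{ii}=O(k/n)$.

**Condition (C.6).** $\dfrac{n(n+m)^{1/2}M^{3/2}k^2}{m\xi_n}\to0$ and $\dfrac{n^2k^3}{m^2\xi_n}\to0$.

**Condition (C.7).** $\max_iE(e_i^{4G}\mid x_i)=O(1)$.

**Condition (C.8).** $Mn\xi_n^{-G}\to0$, with $G\ge2$.

**Condition (C.9).** $M\xi_n^{-2G}\sum_qR_n(\omega_q^0)^G\to0$.

Condition (C.3) needs a comment. Lowering $C_3$ if necessary, take $C_3<C_1$, and let $\mathcal A$ be the set of resamples that satisfy its bound. One may read (C.3) as a statement about all resamples. This forces $k=1$, because a resample can consist of one repeated row. One may instead read it as a statement about the retained resamples, or enforce it by redrawing until $\mathcal A$ occurs. In each case $E_*$ is the ordinary bootstrap expectation conditional on $\mathcal A$. We use (C.3) only in this form, so all three readings are covered.

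**Theorem 2.** *Suppose that Conditions (C.1)–(C.4) and (C.6) hold, together with one of the following:*

*(a) $m=O(n^2\xi_n)$ or, more generally, $d/\xi_n\to0$;*

*(b) $m$ is arbitrary, Conditions (C.7) and (C.9) hold, and $k/\xi_n\to0$.*

*Then*

$$\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathbf H_n}L_n(\omega)}\xrightarrow{p}1. \tag{1}$$

*Proof.* See the Appendix.

Condition (C.8) gives $\xi_n\ge n^{1/G}$ for large $n$. Hence case (a) proves the original theorem, under its printed conditions, for all $m=O(n^{2+1/G})$. This includes the recommended choice $m=n/2$. Conditions (C.5), (C.7) and (C.8) play no part in the proof of case (a).

Case (b) contains every situation to which the original proof applies. That proof invokes (C.9) when it bounds the linear and quadratic forms in $e$. It also uses $k/\xi_n\to0$, which it attributes to (C.6), although (C.6) does not imply this for very large $m$. The next theorem shows that neither hypothesis can be omitted.

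**Theorem 3.** *Let $m=\lceil n^\gamma\rceil$ with $\gamma>2$. There are random samples with Gaussian errors, and candidate models, for which the ratio in (1) tends to $2$ in probability in each of the following situations:*

*(i) Conditions (C.1)–(C.8) hold, with (C.3) valid for every resample, and $k/\xi_n\to0$;*

*(ii) Conditions (C.1)–(C.9) hold, with (C.3) enforced by redrawing.*

*Proof.* See the Appendix.

Example (i) works whenever $m/(n^2\xi_n)\to\infty$, so the bound on $m$ in Theorem 2(a) is sharp.

**Remark 1.** The proof of case (a) uses only that $e$ has mean zero and a covariance matrix with bounded eigenvalues. It therefore also covers heteroskedastic and correlated errors, with $R_n(\omega)=EL_n(\omega)$.

## 5. Conclusion

The optimality of BTMA rests on two estimates: the projected noise has squared length $O_p(d)$, and resampling moves each fit by $O_p(nk/m)$ in mean square. When both are small relative to $\xi_n$, the triangle inequality gives the result. Like the original theorem, our results concern the exact bootstrap expectation and not its Monte Carlo approximation.

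The argument also applies with $\tilde\mu_q=\hat\mu_q$, that is, to the unpenalized residual sum of squares. A first-order advantage of the bootstrap must therefore be sought outside these conditions, for example when $k$ is comparable to $\xi_n$.

## Appendix. Proofs of the Lemma and Theorems

Write $\ell(\omega)=L_n^{1/2}(\omega)$ and $\|U\|_*=(E_*\|U\|^2)^{1/2}$. The latter is an $L^2$ norm, and it equals $\|U\|$ when $U$ does not depend on the resample. By the triangle inequality,

$$\|\tilde\mu(\omega)-\hat\mu(\omega)\|_*\le\delta_n\qquad\text{for all }\omega\in\mathbf H_n. \tag{A.1}$$

**Proof of Theorem 1.** The vectors $Y$ and $\mu+Pe$ have the same projection onto $V$. Hence $\|Y-v\|^2-\|\mu+Pe-v\|^2$ takes the same value for all $v\in V$. Since $\tilde\mu(\omega)\in V$, the weight $\hat\omega$ minimizes

$$D(\omega)=\|\mu+Pe-\tilde\mu(\omega)\|_* .$$

By (A.1), $|D(\omega)-\ell(\omega)|\le\|Pe\|+\delta_n$ for every $\omega$. Apply this at $\hat\omega$ and at a minimizer of $\ell$. ∎

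**Lemma 1.** *Under Conditions (C.1)–(C.4) and (C.6), $\delta_n^2=O_p(nk/m)=o_p(\xi_n)$.*

*Proof.* Let $\Pr_0$ and $E_0$ refer to resampling without redrawing. Each entry of $Q_q^*-Q_q$ is a centered mean of $m$ independent terms and has variance at most $c^4/m$. Outside $\mathcal A$, we have $\|Q_q^*-Q_q\|_F>C_1-C_3$ for some $q$. Markov's inequality gives

$$\Pr\nolimits_0(\mathcal A^c)\le\frac{c^4Mk^2}{m(C_1-C_3)^2}.$$

This tends to zero: since $\xi_n\le\|\mu\|^2+\sigma^2k=O(n)$, Condition (C.6) forces $M^3k^4/m\to0$. Thus, for large $n$, $E_*W\le2E_0W$ for every $W\ge0$.

On $\mathcal A$,

$$\tilde\mu_q-\hat\mu_q=X_{(q)}(Q_q^*)^{-1}g_q,\qquad g_q=\frac1m\sum_{j=1}^mx^*_{j(q)}\big(y_j^*-x_{j(q)}^{*\prime}\hat\Theta_q\big).$$

Under $\Pr_0$ the summands are i.i.d., and they have mean zero by the normal equations. Therefore

$$E_0\|g_q\|^2=\frac1{mn}\sum_{i=1}^n\|x_{i(q)}\|^2\big(y_i-x_{i(q)}'\hat\Theta_q\big)^2\le\frac{c^2k\|Y\|^2}{mn}.$$

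By (C.2) and (C.3), $\|\tilde\mu_q-\hat\mu_q\|^2\le nC_2C_3^{-2}\|g_q\|^2$ on $\mathcal A$. Hence $\delta_n^2\le2c^2C_2C_3^{-2}k\|Y\|^2/m$. Finally, $E\|Y\|^2=O(n)$ by (C.4), and $nk/(m\xi_n)\to0$ by (C.6). ∎

**Proof of Theorem 2.** Put $\eta_n=\max_q\|H_qe\|$. By convexity, $\|H(\omega)e\|\le\eta_n$ and $\|H(\omega)\|_F\le k^{1/2}$. Hence, for every $\omega$,

$$\ell(\omega)\ge\|\mu-H(\omega)\mu\|-\eta_n\ge\xi_n^{1/2}-\sigma k^{1/2}-\eta_n .$$

It is therefore enough to show that

$$k+\eta_n^2=o_p(\xi_n)\qquad\text{and}\qquad\ell(\hat\omega)-\inf_\omega\ell(\omega)=o_p(\xi_n^{1/2}). \tag{A.2}$$

*Case (a).* If $m=O(n^2\xi_n)$, then (C.6) gives

$$\Big(\frac d{\xi_n}\Big)^3\le\frac{M^3k^4}{\xi_n^3}=\frac{n^2M^3k^4}{m\xi_n^2}\cdot\frac m{n^2\xi_n}\to0 .$$

So we may assume $d/\xi_n\to0$. Now $k\le d$, $\eta_n\le\|Pe\|$ and $E\|Pe\|^2=\sigma^2d$. Thus (A.2) follows from Theorem 1 and Lemma 1.

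*Case (b).* We use Theorem 2 of Whittle (1960) in the following form. If the $e_i$ are independent with mean zero and $\max_iEe_i^{4G}\le K$, then for every fixed vector $u$ and matrix $B$,

$$E(u'e)^{2G}\le C\|u\|^{2G},\qquad E\{e'Be-E(e'Be)\}^{2G}\le C\|B\|_F^{2G},$$

where $C$ depends only on $G$ and $K$. The $2G$th moments of $e'(\mu-H_q\mu)$ and of $\|H_qe\|^2-\sigma^2k_q$ are therefore at most a constant times $R_n(\omega_q^0)^G$. Summing over $q$ and using Markov's inequality, (C.9) and $k/\xi_n\to0$, we obtain

$$\max_q|e'(\mu-H_q\mu)|=o_p(\xi_n),\qquad\eta_n^2=o_p(\xi_n).$$

Expanding the square in the criterion gives

$$n\Gamma_{n,m}(\omega)=\|e\|^2+\|\mu-\tilde\mu(\omega)\|_*^2+2\sum_q\omega_qT_q,\qquad T_q=e'(\mu-E_*\tilde\mu_q).$$

The vector $E_*\tilde\mu_q-H_q\mu=H_qe+E_*(\tilde\mu_q-\hat\mu_q)$ lies in the range of $H_q$ and has length at most $\eta_n+\delta_n$. Hence, by Lemma 1,

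$$T:=\max_q|T_q|\le\max_q|e'(\mu-H_q\mu)|+\eta_n(\eta_n+\delta_n)=o_p(\xi_n).$$

The minimality of $\hat\omega$ gives $\|\mu-\tilde\mu(\hat\omega)\|_*^2\le\|\mu-\tilde\mu(\omega)\|_*^2+4T$ for every $\omega$. By (A.1), $\ell(\hat\omega)\le\inf_\omega\ell(\omega)+2\delta_n+2T^{1/2}$, which proves (A.2). ∎

**Proof of Theorem 3.** Fix $0<\epsilon<\min\{1/3,\gamma/2-1\}$ and an integer $G>1+1/\epsilon$. Put $J=2\lceil n^\epsilon\rceil$ and $t=t_n=(J/n)^{1/4}$. Let the $s_{ij}$ be independent uniform signs, and let the $e_i$ be i.i.d. $N(0,1)$ and independent of the signs. The vector $x_i$ lists the countably many variables $1$, $s_{ij}$ and $1\pm t_ls_{ij}$, for $j,l\ge1$.

Write $s_0=(1,\dots,1)'$, $s_j=(s_{1j},\dots,s_{nj})'$ and $S=n^{-1/2}(s_0,\dots,s_J)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the entries of $S'S-I$ are uniformly $O(\rho)$, where $\rho=(\log n/n)^{1/2}$. We condition on such regressors. Since $J\rho\to0$,

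$$\|Sv\|=\{1+o(1)\}\|v\|\qquad\text{uniformly in }v. \tag{A.3}$$

*Example (i).* Take $\mu=s_0$ and the $M=2J$ models that each have one regressor $s_0\pm ts_j$, $1\le j\le J$. Denote their weights by $\omega_{j\pm}$. For large $n$ all design entries lie in $[1/2,3/2]$, so (C.1)–(C.5) hold, with (C.3) valid for every resample.

The least squares coefficient of $s_0$ on $s_0\pm ts_j$ is $(1+t^2)^{-1}+O(t\rho)$, and $n^{1/2}t\rho\to0$. Hence, with a remainder whose norm tends to zero uniformly in $\omega$,

$$H(\omega)\mu-\mu=S\binom{-a}{b(\omega)}+o(1),\qquad b_j(\omega)=r(\omega_{j+}-\omega_{j-}),$$

where

$$a=\frac{n^{1/2}t^2}{1+t^2}\sim J^{1/2},\qquad r=\frac{n^{1/2}t}{1+t^2}\sim(nJ)^{1/4}.$$

As $\omega$ ranges over $\mathbf H_n$, the vector $b(\omega)$ ranges over the $\ell_1$ ball of radius $r$. Since $k=1$, it follows that $\xi_n\sim J$ and $k/\xi_n\to0$. Condition (C.6) holds because $m/(n^2J)\to\infty$. Condition (C.7) is clear, and (C.8) holds because $nJ^{1-G}\to0$.

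Lemma 1 gives $\delta_n=o_p(J^{1/2})$. Also $\eta_n=o_p(J^{1/2})$, since it is the largest absolute value of $2J$ standard normal variables. Write $Pe=S(z_0,z')'$, so that $(z_0,z')'\sim N(0,(S'S)^{-1})$. By (A.3), $z_0=O_p(1)$ and $\|z\|^2/J\xrightarrow{p}1$. Using (A.1) and (A.3), we have, uniformly in $\omega$,

$$\begin{aligned}\ell(\omega)&=\{1+o(1)\}\big(J+\|b(\omega)\|^2\big)^{1/2}+o_p(J^{1/2}),\\ D(\omega)&=\{1+o(1)\}\big(J+\|b(\omega)-z\|^2\big)^{1/2}+o_p(J^{1/2}).\end{aligned}$$

Since $J^3=o(n)$, we have $\|z\|_1\le J^{1/2}\|z\|=O_p(J)=o_p(r)$. So with probability tending to one, $b(\omega)=z$ for some $\omega\in\mathbf H_n$. As $\hat\omega$ minimizes $D$, this forces $\|b(\hat\omega)-z\|=o_p(J^{1/2})$. Therefore $L_n(\hat\omega)/J\xrightarrow{p}2$, whereas $\inf_\omega L_n(\omega)/J\xrightarrow{p}1$.

*Example (ii).* Take $\mu=0$ and two models, with regressors $s_1,\dots,s_{J/2}$ and $s_1,\dots,s_J$. Then

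$$L_n(\omega)=\|H_1e\|^2+\omega_2^2\|(H_2-H_1)e\|^2,$$

where both squared norms are $\chi^2_{J/2}$ variables. Thus $\xi_n=J/2$ and $\inf_\omega L_n(\omega)/J\xrightarrow{p}1/2$. Conditions (C.1), (C.2), (C.4), (C.5) and (C.7) follow from the construction and (A.3), and (C.3) is enforced by redrawing. Conditions (C.6), (C.8) and (C.9) hold because $nJ/m^{1/2}$, $nJ^{-G}$ and $J^{-G}$, respectively, tend to zero.

Here $\mu+Pe=\hat\mu_2$. By (A.1) and Lemma 1,

$$\|\hat\mu(\hat\omega)-\hat\mu_2\|\le D(\hat\omega)+\delta_n\le D(\omega_2^0)+\delta_n\le2\delta_n=o_p(J^{1/2}).$$

Hence $L_n(\hat\omega)/J\xrightarrow{p}1$, and the ratio in (1) again tends to $2$. ∎

## References

Freedman, D.A., 1981. Bootstrapping regression models. *The Annals of Statistics* 9, 1218–1228.

Hansen, B.E., 2007. Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

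Lecué, G., Mendelson, S., 2009. Aggregation via empirical risk minimization. *Probability Theory and Related Fields* 145, 591–613.

Li, K.C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *The Annals of Statistics* 15, 958–975.

Nemirovski, A., 2000. Topics in non-parametric statistics, in: *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer, pp. 85–277.

Peng, J., 2025. Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rigollet, P., 2012. Kullback–Leibler aggregation and misspecified generalized linear models. *The Annals of Statistics* 40, 639–665.

Shao, J., 1996. Bootstrap model selection. *Journal of the American Statistical Association* 91, 655–665.

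Song, M., Zou, G., Wan, A.T.K., 2024. Bootstrap model averaging. arXiv:2412.05687.

Tsybakov, A.B., 2003. Optimal rates of aggregation, in: *Learning Theory and Kernel Machines*. Springer, pp. 303–313.

Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

Xu, W., Zhang, X., 2024. On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.
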